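# Sums of ridge functions are hard to learn with local randomized sampling at polynomial precision, assuming continuous LWE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether a sum of ridge functions $\sum_{i\le m}g_i(a_i^Tx)$, $x\in\mathbb R^d$, can be learned by drawing random points on the unit sphere and evaluating the function near them. For one ridge function, finite differences at such points reveal the direction. We show that this approach fails for sums, assuming the hardness of continuous learning with errors (CLWE).

For every $\delta>0$, no polynomial-time algorithm learns all sums of $d^\delta$ smooth ridge functions with pairwise nearly orthogonal directions, even weakly, from non-adaptive queries within distance $d^{-\delta}$ of the random points. The same holds for adaptive queries within distance $d^{-1/2-\delta}$. The answers may have any inverse polynomial accuracy. They may be exact if the query points are an inverse polynomial distance apart. With unrestricted queries, the class is known to be learnable in polynomial time.

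Under the same assumption we treat a single $C^2$ ridge function with mean squared gradient at least $d^{-\tau}$. Exact values at the random points alone yield its direction in polynomial time if and only if $\tau\le1$.

**Index Terms—** Ridge functions, randomized sampling, local queries, computational lower bounds

## 1. INTRODUCTION

Recovering a function of many variables from point values requires structure, since smoothness alone leaves a cost that is exponential in the dimension. A basic structured model, shared by projection pursuit and neural networks with one hidden layer, is

$$f(x)=\sum_{i=1}^m g_i(a_i^Tx),\qquad x\in\mathbb R^d. \tag{1}$$

The derivatives of each term are tensor powers of its direction, up to scalar factors. This suggests a sampling strategy: draw random points, take finite differences around them, and extract the directions by linear algebra. We study how far any strategy of this kind can go.

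**Previous work:** Cohen et al. [2] and Fornasier et al. [3] recovered ridge functions with compressible directions. Tyagi and Cevher [1] removed compressibility by treating finite differences at random points as measurements of a rank one matrix. They expected their approach to extend to (1), and later recovered the span of several directions [4]. Second differences at random points identify individual directions under independence or incoherence conditions [5, 6].

Liu [7] recently learned (1) in polynomial time, assuming only Lipschitz profiles and pairwise separated directions. His queries are not local. These results leave open whether local sampling, perhaps with differences of higher order, can reach the same generality.

Learning (1) from noisy random values is hard under CLWE [8, 9, 10]. The hard instances there are single ridge functions, so one gradient breaks them. The lower bounds for queries in [11] concern deeper networks. Local queries were introduced on the Boolean cube in [12], and the lower bounds in [13] use specially constructed input distributions.

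**Our contribution:** Assuming CLWE, we prove that local sampling at polynomial precision cannot learn (1) in polynomial time, even when $m$ is an arbitrarily small power of $d$ (Theorem 1). This covers finite differences of any fixed order and arbitrary polynomial-time processing of the data. With inverse polynomial noise it also covers $\tanh$ networks (Corollary 1). For $m=1$ we find the exponent of the conditioning parameter of [1] at which finite differences become necessary (Theorem 2).

The difficulty is that a reduction must produce derivatives of a function whose direction it does not know. We show that the derivatives of a faint ridge function, added to suitable Gaussian noise, look like slightly more Gaussian noise. Repeating this step lets each term of (1) be hidden by the terms after it.

We borrow rejection sampling of CLWE from [8] and moment matching from [15]. Our simulation of data that depend on the secret is in the spirit of key-dependent encryption [14]. Our choice of directions resembles herding [16].

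**Organization:** Section 2 defines the model and states the hardness assumption. Section 3 constructs the hard functions and proves the theorems. Section 4 concludes.

## 2. PROBLEM SETUP AND ASSUMPTIONS

For functions on $\mathbb R^d$, $\|\cdot\|$ denotes the $L^2$ norm for the uniform probability measure on $\mathbb S^{d-1}$. Under this measure $\sqrt d\,a^Tx$ has variance one for a unit vector $a$, and we normalize profiles on that scale.

Fix $0<\delta<1/2$ and an integer $s\ge2$. The class $\mathcal R_d(\delta,s)$ consists of the functions

$$f(x)=\sum_{i=1}^m g_i(\sqrt d\,a_i^Tx),\qquad m\le d^\delta,\qquad \tfrac12\le\|f\|\le2.$$

Here the $a_i$ are unit vectors with $|a_i^Ta_j|\le\delta$ for $i\ne j$. The profiles $g_i\in C^\infty(\mathbb R)$ have derivatives of orders $0,\dots,s$ bounded by $1$. Multiplying $f$ by $d^{-s/2}$ gives profiles with bounded derivatives in the variable $a_i^Tx$, as in [1].

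**Definition 1.** Fix an integer $c\ge1$. A *local learner of radius $\rho\le 1$* receives $d^c$ independent uniform points $\xi_j\in\mathbb S^{d-1}$, called anchors. It makes at most $d^c$ queries, each of the form $\xi_j+v$ with $\|v\|\le\rho$. It is *non-adaptive* if its queries do not depend on the answers. We consider two oracles.

- *Noisy:* each answer is the value of $f$ plus independent $N(0,d^{-2c})$ noise.
- *Exact:* each answer is the value of $f$, and distinct query points must be at least $d^{-c}$ apart.

A learner is *efficient* if it runs in polynomial time and any function it outputs can be evaluated in polynomial time.

A CLWE sample in dimension $k$, with secret $a\in\mathbb S^{k-1}$, is a pair $(x,z)$ with

$$x\sim N(0,I_k),\qquad z=\gamma\,a^Tx+e \pmod{2\pi},\qquad \gamma=\sqrt{k^2+1},$$

where $e$ is independent centred Gaussian noise. In a *null sample*, $z$ is uniform and independent of $x$.

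**Assumption 1.** Let the standard deviation of $e$ be $1$ or any fixed inverse power of $k$, and let the secret be uniform. No polynomial-time algorithm distinguishes CLWE samples from null samples with inverse polynomial advantage for all large $k$.

By [8, Corollary 3.2], such an algorithm would give a polynomial-time quantum algorithm for the worst-case lattice problem GapSVP with a polynomial approximation factor. As is customary for CLWE, we describe algorithms in real arithmetic.

We first show that one extra ridge function makes exact answers no more useful than noisy ones.

**Proposition 1.** *Let $h=d^{-3c-2}$ and $\sigma=h^{s+1}$. There is a random $\omega\in C^\infty(\mathbb R)$ with the following properties.*

1. *With probability $1-o(1)$, its derivatives of orders $0,\dots,s$ are bounded by $d^{-3c-1}$.*
2. *Its values at points of $[-2\sqrt d,2\sqrt d]$ that are pairwise at least $2h$ apart are independent $N(0,\sigma^2)$ variables.*
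3. *Let $a_0$ be an independent uniform unit vector and let $f_0$ be any function. A learner's interaction with the exact oracle for $f_0(x)+\omega(\sqrt d\,a_0^Tx)$ is within total variation $O(d^{-2})$ of its interaction with $f_0$ under independent $N(0,\sigma^2)$ noise.*

*Proof.* Take a smooth $\psi$ supported in $[-1,1]$ with $\sum_{i\in\mathbb Z}\psi(t-i)^2=1$. With independent standard Gaussians $Z_i$, set

$$\omega(t)=\sigma\sum_{|i|\le3\sqrt d/h}Z_i\,\psi(t/h-i).$$

With probability $1-o(1)$ all $|Z_i|\le\log d$, which gives 1. Points at least $2h$ apart involve disjoint sets of the $Z_i$, which gives 2.

For 3, assume that no query is repeated, and stop the learner if it breaks the rules of Definition 1. The two interactions can be coupled until two queries $x,x'$ satisfy $\sqrt d\,|a_0^T(x-x')|<2h$. Indeed, until then each answer uses fresh variables $Z_i$. In the noisy interaction, $a_0$ is independent of the queries. A given pair therefore collides with probability $O(hd^c)$, and there are at most $d^{2c}$ pairs. ∎

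## 3. THE ANALYSIS

In Section 3.1 we construct a periodic profile whose derivatives have Gaussian moments. In Section 3.2 we hide one ridge function with this profile in Gaussian noise. In Section 3.3 we replace almost all of the noise by further ridge functions. Section 3.4 deduces the main theorem, and Section 3.5 treats $m=1$.

### 3.1. A profile with Gaussian derivatives

**Lemma 1.** *For all $r,K\ge2$ there are a real trigonometric polynomial $g$ and a matrix $\Gamma\succ0$ with $\Gamma_{00}=1$ such that, for $u$ uniform on $[0,2\pi)$, the vector*

$$G(u)=(g(u),g'(u),\dots,g^{(r)}(u))$$

*has the same moments as $N(0,\Gamma)$ up to order $K$. The coefficients of $g$ can be taken algebraic.*

*Proof.* For a smooth periodic $\varphi$, let $M(\varphi)$ list the averages over one period of all monomials of degrees $1,\dots,K$ in $\varphi,\dots,\varphi^{(r)}$. Let $\mathcal M$ be the set of these vectors for period $1$, and let $A$ be its affine hull. Since $M(0)=0$, $A$ is a linear space.

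*Step 1: $M(\varphi)\in A$ for every period.* A linear functional vanishing on $A$ corresponds to a polynomial $P$ without constant term such that $\int_0^1P(\varphi,\dots,\varphi^{(r)})=0$ for all $1$-periodic $\varphi$. Taking the first variation shows that the Euler–Lagrange expression $\sum_i(-d/dt)^i\partial_iP$ vanishes on these functions.

This expression is a polynomial in finitely many derivatives at a point. These derivatives can be prescribed freely, so the expression vanishes identically. For any $T$-periodic $\varphi$, the integral $\int_0^TP(t\varphi,\dots,t\varphi^{(r)})$ is thus independent of the scalar $t$. It is zero at $t=0$, hence also at $t=1$.

*Step 2: a Gaussian moment vector is an interior point.* With independent standard Gaussian coefficients, consider the stationary process

$$\Phi(t)=\sum_{n\ge0}2^{-n}(Z_n\cos2\pi nt+Z_n'\sin2\pi nt).$$

It is smooth, and every $C^r$ neighbourhood of a smooth $1$-periodic function has positive probability. Hence $M_*=\mathbb E M(\Phi)$ is the moment vector of a nondegenerate centred Gaussian.

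Moreover, $M_*$ lies in the relative interior of $\operatorname{conv}\mathcal M$. Otherwise some affine function would be nonnegative on $\mathcal M$, positive somewhere on $\mathcal M$, and nonpositive at $M_*$. But its expectation at $M(\Phi)$ would be positive.

*Step 3: exact matching.* By Step 2 there are a closed ball $B\subset A$ centred at $M_*$, smooth $1$-periodic functions $\varphi_1,\dots,\varphi_p$, and continuous convex weights $w_i(v)$ such that $\sum_iw_i(v)M(\varphi_i)=v$ for $v\in B$.

Divide $[0,T]$ into consecutive intervals $[t_{i-1},t_i]$ of lengths $w_i(v)T$. Let $\chi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Extend

$$\sum_i\chi(t-t_{i-1})\chi(t_i-t)\varphi_i(t)$$

with period $T$. Its moment vector is $v+O(1/T)$, uniformly in $v$. Let $\varphi_v$ be its Fejér mean of an order that does not depend on $v$.

If $T$ and then this order are large, Step 1 shows that $v\mapsto M_*+v-M(\varphi_v)$ maps $B$ continuously into itself. Brouwer's theorem gives a $v$ with $M(\varphi_v)=M_*$. Rescaling the argument and amplitude of $\varphi_v$ gives $g$.

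Finally, the required properties are polynomial equations and inequalities over $\mathbb Q$ in the coefficients of $g$ and the entries of $\Gamma$. They have a real solution, so they have a real algebraic one. ∎

### 3.2. Hiding one ridge function

Fix integers $r,K\ge2$ and $q\ge3$. Let $d=k^q$ with $k$ large. Constants may depend on $r,K,q$ and $g$.

Let $U\in\mathbb R^{d\times k}$ have uniformly random orthonormal columns. For uniform $\xi\in\mathbb S^{d-1}$, denote the law of $x=\sqrt d\,U^T\xi$ by $\lambda$. Its density is proportional to $(1-\|x\|^2/d)_+^{(d-k-2)/2}$, with normalizing constant at most $(2\pi)^{-k/2}$ (cf. [17]). The ratio to the Gaussian density is largest at $\|x\|^2=k+2$, so

$$\frac{d\lambda}{dN(0,I_k)}\le \exp\Big(\frac{(k+2)^2}{2d}\Big)=1+O(k^2/d). \tag{2}$$

Thus rejection sampling turns Gaussian inputs into inputs of law $\lambda$.

Conversely, we *lift* $x\sim\lambda$ to the sphere by adding to $Ux/\sqrt d$ a uniformly oriented vector that is orthogonal to the range of $U$ and has length $(1-\|x\|^2/d)^{1/2}$. Independent lifted points are uniform and independent of $U$.

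For $F:\mathbb R^k\to\mathbb R$, write

$$JF=(k^{-|\nu|}\partial^\nu F)_{|\nu|\le r}\in\mathbb R^D,\qquad D\le k^r.$$

For $a\in\mathbb S^{k-1}$, let $V(a)$ be the $D\times(r+1)$ matrix whose $(\nu,i)$ entry is $a^\nu$ if $|\nu|=i$ and zero otherwise. Then $\|V(a)\|\le1$ and

$$J[g(ka^Tx)]=V(a)G(ka^Tx).$$

Put $Q(a)=V(a)\Gamma V(a)^T$ and $\Sigma=\mathbb E\,Q(a)$ for uniform $a$. We have

$$C^{-1}k^{-r}I\preceq\Sigma\preceq CI. \tag{3}$$

For the lower bound, take a homogeneous polynomial $\sum_{|\nu|=i}v_\nu x^\nu$ with $i\le r$. Its top Hermite component shows that its Gaussian second moment is at least $\sum v_\nu^2$. Passing to the sphere divides this moment by at most $(k+2r)^r$. Since $\Gamma\succ0$, (3) follows.

Set $\kappa=k^{-2r-1}$. For a matrix $S$ with $\Sigma/2\preceq S\preceq2\Sigma$, define two laws of a pair $(x,y)$. In both, $x\sim\lambda$ and the Gaussian term is independent of $x$:

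$$\mathcal P(S):\ y=N(0,S),\qquad\quad \mathcal P(S,a):\ y=\kappa V(a)G(ka^Tx)+N\big(0,S-\kappa^2Q(a)\big).$$

The last covariance is positive definite by (3).

**Lemma 2.** *There is a polynomial-time sampler, given $S$ but not $a$, with the following property. From CLWE samples with secret $a$ and unit noise, it produces a pair within total variation $O(k^{-K})$ of $\mathcal P(S,a)$. From null samples, it produces a pair within $O(k^{-K})$ of $\mathcal P(S)$.*

*Proof.* We sample $S^{-1/2}y$, which we again call $y$. Put $W=S^{-1/2}V(a)$, so that $\|W\|\le Ck^{r/2}$.

*Step 1: expanding the likelihood ratio.* Define polynomials $H_\beta$ of degree at most $|\beta|$ by

$$\exp(v^TG-v^T\Gamma v/2)=\sum_{\beta\in\mathbb N^{r+1}}H_\beta(G)v^\beta.$$

Under $N(0,\Gamma)$, every $H_\beta$ with $\beta\neq0$ has mean zero. Lemma 1 therefore gives finite expansions with no constant term:

$$H_\beta(G(u))=\sum_{\ell\ne0}c_{\beta\ell}e^{i\ell u},\qquad1\le|\beta|\le K. \tag{4}$$

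For $t\in\mathbb R^D$, expand $(W^Tt)^\beta=\sum_{\mu,\nu}b_{\beta\mu\nu}t^\mu a^\nu$. Here $|\mu|=|\beta|$ and $|\nu|\le r|\beta|$. The coefficients depend only on $S$, and

$$\sum_{\mu,\nu}|b_{\beta\mu\nu}|\le\big(D^{3/2}\|S^{-1/2}\|\big)^{|\beta|}\le(Ck^{2r})^{|\beta|}. \tag{5}$$

Let $\Lambda_\kappa(u,y)$ be the desired density of $y$ relative to $N(0,I_D)$, given $u=ka^Tx$. Under this conditional law,

$$\mathbb E\,e^{t^Ty-\|t\|^2/2}=\exp\big(\kappa t^TWG(u)-\kappa^2t^TW\Gamma W^Tt/2\big).$$

Comparing coefficients of $t$ gives the expansion in Hermite polynomials

$$\Lambda_\kappa(u,y)=\sum_\beta\kappa^{|\beta|}H_\beta(G(u))\sum_{\mu,\nu}b_{\beta\mu\nu}\,a^\nu\,\mathrm{He}_\mu(y). \tag{6}$$

To bound its tail, recall that the likelihood ratio of $N(v,I-B)$ to $N(0,I)$, for $0\preceq B\prec I$, has second moment

$$\det(I-B^2)^{-1/2}\exp\big(v^T(I+B)^{-1}v\big).$$

Apply this with $k\kappa$ in place of $\kappa$. Then $\|v\|$ and $\|B\|$ tend to zero and $B$ has rank at most $r+1$, so $\|\Lambda_{k\kappa}(u,\cdot)\|_2\le2$. The part of (6) of Hermite degree $p$ is proportional to $\kappa^p$. By orthogonality, the terms with $|\beta|>K$ together have norm at most $2k^{-K-1}$, uniformly in $u$ and $a$.

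*Step 2: estimating monomials of the secret.* Take a sample $(x',z)$ and an independent $w'\sim N(0,I_k)$. Set

$$x=(kx'+w')/\gamma,\qquad w=(x'-kw')/\gamma.$$

These are independent standard Gaussian vectors. In the CLWE case,

$$z=ka^Tx+a^Tw+e\pmod{2\pi}.$$

Apply rejection sampling to $x$ so that $x\sim\lambda$. The identity $\mathbb E[e^{itZ}\mathrm{He}_p(Z)]=(it)^pe^{-t^2/2}$ for a standard Gaussian $Z$ gives

$$\mathbb E\big[e^{i\ell z}\mathrm{He}_\nu(w)\,\big|\,x\big]=e^{-\ell^2}(i\ell)^{|\nu|}\,a^\nu e^{i\ell ka^Tx}. \tag{7}$$

For $\ell\neq0$ we can thus estimate $a^\nu e^{i\ell u}$ without bias. By (4), no term with $\ell=0$ is needed.

*Step 3: rejection sampling.* Draw $y\sim N(0,I_D)$ independently and compute

$$\zeta=\operatorname{Re}\sum_{1\le|\beta|\le K}\ \sum_{\ell\ne0}\ \sum_{\mu,\nu}\kappa^{|\beta|}c_{\beta\ell}\,b_{\beta\mu\nu}\,\frac{e^{i\ell z+\ell^2}}{(i\ell)^{|\nu|}}\,\mathrm{He}_\nu(w)\mathrm{He}_\mu(y).$$

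This sum has polynomially many terms. By (7), $\mathbb E[1+\zeta\mid x,y]$ is the truncation of (6) to $|\beta|\le K$. For null samples it equals $1$.

By (5) and $\kappa k^{2r}=1/k$, the absolute values of the coefficients in $\zeta$ sum to $O(1/k)$. Hence $\mathbb E\zeta^2=O(1)$, and $|\zeta|\le1$ whenever all coordinates of $w$ and $y$ are at most $\log k$ in absolute value. This event fails with probability $k^{-\omega(1)}$. Clipping $\zeta$ to $[-1,1]$ therefore changes it by $k^{-\omega(1)}$ in $L^1$.

Accept $(x,y)$ with probability $(1+\zeta)/2$, using the clipped value. Relative to $\lambda\otimes N(0,I_D)$, the accepted mass has density $\Lambda_\kappa/2$ in the CLWE case and $1/2$ in the null case, up to $O(k^{-K})$ in $L^1$. Repeat at most $k$ times, and multiply the accepted $y$ by $S^{1/2}$. ∎

### 3.3. Hiding a sum of ridge functions

Each use of Lemma 2 removes $\kappa^2Q(a)$ from the noise covariance. We need the remaining covariance to shrink while keeping its shape. We also need each new direction to be random enough to serve as a secret.

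Put $\eta=\kappa^2$, $\theta=1-\eta$ and $L=k^{4r+3}$, so that $\theta^L\le e^{-k}$. Let $\mathcal H\subset L^2(\mathbb S^{k-1})$ be the space of polynomials of degree at most $2r$ with mean zero. Its dimension $N$ is at most $k^{2r}$. Let $Z_a\in\mathcal H$ represent evaluation at $a$. Rotation invariance gives $\|Z_a\|_2^2=N$, so $\|p\|_\infty\le\sqrt N\|p\|_2$ on $\mathcal H$.

Start from $p_0=0$ and $S_0=\Sigma$. For $l=1,\dots,L$, draw $a_l$ uniformly from

$$A_l=\big\{a\in\mathbb S^{k-1}:\ p_{l-1}(a)\ge\|p_{l-1}\|_2/(4\sqrt N)\big\},$$

and set

$$p_l=(p_{l-1}-\eta Z_{a_l})/\theta,\qquad S_l=\mathbb E_a\big[(1+p_l(a))Q(a)\big].$$

This takes polynomial time, up to an exponentially small probability of failure, by the first claim below.

**Lemma 3.** *Each $A_l$ has measure at least $1/(4N)$. Moreover,*

$$\Sigma/2\preceq S_l\preceq2\Sigma,\qquad\theta S_l=S_{l-1}-\kappa^2Q(a_l).$$

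*Proof.* If $p_{l-1}=0$, then $A_l$ is the whole sphere. Otherwise let $p=p_{l-1}/\|p_{l-1}\|_2$. Since $p$ has mean zero and $1\le\sqrt N\,\mathbb E|p|$,

$$\frac1{2\sqrt N}\le\mathbb E\,p_+\le\frac1{4\sqrt N}+\sqrt N\,\Pr(A_l).$$

This proves the first claim.

We next show by induction that $\|p_l\|_2\le R:=1/(8\sqrt N)$. With $t=\|p_{l-1}\|_2\in[0,R]$,

$$\theta^2\|p_l\|_2^2\le t^2-\frac{\eta t}{2\sqrt N}+\eta^2N.$$

The right side is convex in $t$. Since $\eta\le1/(32N^2)$, we have $\eta^2N\le2\eta R^2$. Its values at $t=0$ and $t=R$ are therefore at most $2\eta R^2$ and $(1-2\eta)R^2$. Both are at most $\theta^2R^2$, which completes the induction.

It follows that $|p_l|\le1/8$, and this gives the bounds on $S_l$. Finally, the entries of $Q$ have degree at most $2r$, so $\mathbb E_a[Z_{a_l}(a)Q(a)]=Q(a_l)-\Sigma$. The recursion for $S_l$ follows. ∎

Define

$$F_l(x)=\kappa\sum_{i=1}^l\theta^{(i-1)/2}g(ka_i^Tx),\qquad F=F_L. \tag{8}$$

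Let $\mathcal D_l$ be the following distribution on data sets. Draw the directions once, and then draw $n$ independent pairs

$$x_j\sim\lambda,\qquad y_j=JF_l(x_j)+N(0,\theta^lS_l).$$

Under $\mathcal D_0$, the labels are independent of the inputs. Under $\mathcal D_L$, they are the derivatives of $F$ up to order $r$, with exponentially small error.

**Lemma 4.** *Suppose that Assumption 1 holds and $nLk^{-K}\to0$. Then no polynomial-time test distinguishes $\mathcal D_0$ from $\mathcal D_L$ with advantage $1/4$ for all large $k$.*

*Proof.* Suppose such a test exists. Choose $l\in\{1,\dots,L\}$ uniformly and generate $a_1,\dots,a_{l-1}$. Given a source of pairs $(x,y)$, run the test on $n$ transformed pairs

$$\big(x,\ JF_{l-1}(x)+\theta^{(l-1)/2}y\big).$$

Let $P_0$ and $P(a)$ be its acceptance probabilities for the sources $\mathcal P(S_{l-1})$ and $\mathcal P(S_{l-1},a)$. By Lemma 3, the first source produces $\mathcal D_{l-1}$, and the second with $a=a_l$ produces $\mathcal D_l$.

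Telescoping gives $\mathbb E|P(a_l)-P_0|\ge1/(4L)$. Hence $|P(a_l)-P_0|\ge1/(8L)$ with probability at least $1/(8L)$. The conditional density of $a_l$ is at most $4N$. So for a uniform secret $a$, the gap $|P(a)-P_0|$ is at least $1/(8L)$ with probability at least $1/(32NL)$.

Now apply the sampler of Lemma 2, with $S=S_{l-1}$, to the unknown samples, and use its output as the source. Estimate the resulting acceptance probability, and also $P_0$, to within $1/(100L)$. Polynomially many repetitions make the failure probability exponentially small. Declare "CLWE" if the estimates differ by more than $1/(16L)$.

The sampler changes acceptance probabilities by $O(nk^{-K})=o(1/L)$. We therefore declare "CLWE" with probability at least $1/(33NL)$ on CLWE samples, and with exponentially small probability on null samples. This contradicts Assumption 1. ∎

### 3.4. Hardness of learning $f$

We can now prove the main result. A learner with higher precision forces a larger Taylor order $r$. We pay for this by lowering the hidden dimension $k$, so the function stays in the same class.

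**Theorem 1 (Main hardness theorem).** *Suppose that Assumption 1 holds. Fix $\delta,s,c$ and either oracle of Definition 1. Consider efficient local learners that are*

- *non-adaptive with radius $d^{-\delta}$, or*
- *adaptive with radius $d^{-1/2-\delta}$.*

*No such learner achieves either of the following with probability at least $1/2$, for all large $d$ and all $f\in\mathcal R_d(\delta,s)$.*

*(a) It outputs $\hat f$ with $\|f-\hat f\|^2\le\|f\|^2-d^{-c}$.*

*(b) It outputs at most $d^c$ vectors, including one within $d^{-\delta}$ of $\pm a_i$ for every term of $f$ whose norm is at least $d^{-\delta}$.*

*Proof.* Suppose that such a learner exists.

*Step 1: parameters.* Let $\sigma=d^{-c}$ for the noisy oracle, and take $\sigma$ from Proposition 1 for the exact oracle. Make the following choices, in order:

- $r\ge s$ such that $d^{\,c-\delta r/2}/\sigma\to0$;
- $q=\lceil(8r+8)/\delta\rceil$ and $d=k^q$, so that $k^{4r+4}\le d^{\delta/2}$;
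- $n=d^c+d^{3c+5}$, and then $K$ such that $nLk^{-K}\to0$.

*Step 2: the target.* Let $f_0(\xi)=F(\sqrt d\,U^T\xi)$. For the noisy oracle take $f=f_0$. For the exact oracle add the ridge function of Proposition 1. We check that $f\in\mathcal R_d(\delta,s)$ with probability $1-o(1)$.

There are at most $L+1\le d^\delta$ terms. The profiles in (8) have derivatives $O(\kappa k^s)=o(1)$ up to order $s$. Each $a_l$ has conditional density at most $4N$. By concentration on the sphere, all pairs of directions have inner product at most $k^{-1/4}$ in absolute value, with probability $1-o(1)$.

On this event, consider the functions $g(ka_l^Tx)$ under the Gaussian measure. They are orthonormal up to $O(e^{-k^2/2})$. Indeed, $g$ has mean zero and mean square one, and every nonzero frequency in a product of two of them has length at least $k$. Also,

$$\kappa^2\sum_l\theta^{l-1}=1-\theta^L,\qquad\kappa\sum_l\theta^{(l-1)/2}\le2/\kappa. \tag{9}$$

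Let $f_1$ be the first term of $f_0$. By (2), $\lambda$ is within total variation $O(k^2/d)$ of the Gaussian measure. Since $|F|=O(1/\kappa)$ and $k^2/d=o(\kappa^2)$, we obtain

$$\|f_0\|=1+o(1),\qquad 2\langle f_0,f_1\rangle-\|f_1\|^2=(1+o(1))\kappa^2. \tag{10}$$

In particular, $f$ belongs to the class.

*Step 3: success gives a predictor.* Define the *gain* of a function $\phi$ as

$$\|f_0\|^2-\|f_0-\phi\|^2=2\langle f_0,\phi\rangle-\|\phi\|^2.$$

In case (a), clip $\hat f$ to $[-d,d]$. This does not increase its distance to $f$. Since $\|f-f_0\|_\infty\le d^{-3c-1}$, success gives gain at least $\frac34d^{-c}$.

In case (b), form the candidates $\kappa g(\pm k\sqrt d\,\hat a^T\xi)$ for each listed vector $\hat a$. We have $\|f_1\|\ge d^{-\delta}$. So on success, some candidate is within $O(\kappa kd^{-\delta})=o(\kappa^2)$ of $f_1$. By (10), its gain is at least $\kappa^2/2\ge d^{-c}$.

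In both cases we obtain at most $2d^c$ candidates bounded by $d$. With probability at least $1/2-o(1)$, one of them has gain at least $\frac34d^{-c}$. By Proposition 1, for either oracle this holds when the answers are values of $f_0$ plus independent $N(0,\sigma^2)$ noise.

*Step 4: simulating the oracle.* Take data $(x_j,y_j)_{j\le n}$ from $\mathcal D_0$ or $\mathcal D_L$. Draw $U$, lift each $x_j$ to $\xi_j$, and give the learner the first $d^c$ anchors. Answer the query $\xi_j+v$ with

$$\sum_{|\nu|\le r}y_{j,\nu}\frac{(k\Delta)^\nu}{\nu!}+N(0,\sigma^2),\qquad\Delta=\sqrt d\,U^Tv. \tag{11}$$

We enforce the learner's time bounds and query rules, and use the zero predictor if they are violated.

For an adaptive learner, $\|\Delta\|\le d^{-\delta}$. For a non-adaptive learner, $v$ is independent of $U$. Hence $\|\Delta\|\le k\|v\|$, except with probability at most $2ke^{-k/2}$. In both cases, all queries satisfy $\|\Delta\|\le d^{-\delta/2}$ with probability $1-o(1)$.

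Under $\mathcal D_L$, with probability $1-o(1)$, every sum in (11) is within $e^{-\Omega(k)}$ of the Taylor polynomial of $F$ at $x_j$. By (9), its distance from $f_0(\xi_j+v)$ is at most

$$C\kappa^{-1}(kd^{-\delta/2})^{r+1}+e^{-\Omega(k)}\le d^{-\delta r/2}.$$

Two Gaussians of variance $\sigma^2$ whose means differ by $t$ are within total variation $t/\sigma$. Couple the answers one at a time. The simulated and true interactions are then within total variation $d^{\,c-\delta r/2}/\sigma+o(1)=o(1)$.

*Step 5: the test.* For each candidate $\phi$, average

$$2y_{j,0}\,\phi(\xi_j)-\phi(\xi_j)^2$$

over the $d^{3c+5}$ unused pairs. Accept if some average exceeds $d^{-c}/2$.

Each summand has variance $O(d^4)$. By Chebyshev's inequality and a union bound, all averages are within $d^{-c}/8$ of their conditional means with probability $1-o(1)$. Under $\mathcal D_L$ these means are the gains, so we accept with probability at least $1/2-o(1)$. Under $\mathcal D_0$ they equal $-\|\phi\|^2\le0$, so we accept with probability $o(1)$. This contradicts Lemma 4. ∎

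For the noisy oracle, the hard function is a cosine network. A standard sigmoidal activation works as well.

**Corollary 1.** *Under Assumption 1 and for the noisy oracle, Theorem 1(a) also holds for the class of networks $f(x)=\sum_{i\le m}c_i\tanh(\sqrt d\,w_i^Tx+b_i)$ with $m,|c_i|,|b_i|,\|w_i\|\le d^\delta$ and $1/2\le\|f\|\le2$.*

*Proof.* Let $t=2\pi/k$ and $B(u)=\tanh(u+t)-\tanh u$. Its Fourier transform satisfies $|\hat B(v)|=\pi|e^{ivt}-1|/|\sinh(\pi v/2)|$. For a fixed integer $\ell\ne0$, Poisson summation gives

$$\frac t{\hat B(\ell)}\sum_{j\in\mathbb Z}e^{i\ell jt}B(u-jt)=\sum_{p\in\mathbb Z}\frac{\hat B(\ell+pk)}{\hat B(\ell)}e^{i(\ell+pk)u}=e^{i\ell u}+O(e^{-k}).$$

Here $t/\hat B(\ell)=O(1)$. Keep the terms with $|j|\le k^3$. This approximates $g$ on $[-k^2,k^2]$ to within $O(e^{-k})$, using $O(k^3)$ units with bounded coefficients. The approximation is bounded on $\mathbb R$, because $B\ge0$ and $\sum_jB(u-jt)=2$.

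Substituting it in (8) gives a network of width $O(k^{4r+6})\le d^\delta$ with admissible parameters. It differs from $f_0$ by $e^{-\Omega(k)}$ in norm and, with probability $1-o(1)$, at every query. The proof of Theorem 1(a) therefore applies. ∎

**Remark 1.** The sampling stage of [1] is non-adaptive, and its condition on the step size gives offsets of length $O(d^{-1/2})$. Theorem 1 covers it for all polynomial sample sizes and all inverse polynomial steps satisfying that condition. The span of the directions may still be recoverable, as in [4]. Under Assumption 1, the individual directions are not. There is no conflict with [5, 6], since our $k^{4r+3}$ directions lie in a subspace of dimension $k$.

**Remark 2.** The obstruction is computational. The class $\mathcal R_d(\delta,s)$ has metric entropy polynomial in $d/\varepsilon$ at uniform accuracy $\varepsilon$ on the sphere. Least squares over a net therefore learns it from polynomially many anchors.

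The obstruction is also specific to local queries. Liu [7] approximates (1) uniformly on the unit ball from queries anywhere in $\mathbb R^d$ with inverse polynomial error. His running time is polynomial in $d$, $m$, $1/\varepsilon$, the Lipschitz constants and the inverse separation of the directions. This applies to $\mathcal R_d(\delta,s)$.

### 3.5. A single ridge function

For $m=1$, local sampling succeeds whenever the conditioning parameter $\alpha=\mathbb E\,g'(a^T\xi)^2$ is at least inverse polynomial [1]. We now determine when the finite differences can be dropped. The algorithm below uses the standard method of low-degree moments (cf. [18]).

**Theorem 2.** *Fix $\tau\ge0$. Consider $f(x)=g(a^Tx)$ with an unknown unit vector $a$ and an unknown $C^2$ profile satisfying $|g|,|g'|,|g''|\le1$ and $\alpha\ge d^{-\tau}$. The data are exact values at independent uniform points of the sphere, and $d$ is large.*

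1. *If $\tau\le1$, then $\pm a$ can be estimated to error $\varepsilon$, with probability $2/3$, in time polynomial in $d/\varepsilon$.*
2. *If $\tau>1$ and Assumption 1 holds, then no algorithm does this for all such $f$.*

*Proof.* For part 1, let $t=a^T\xi$, and let $f_\ell$ be the spherical harmonic component of $f$ of degree $\ell$. Put $E_\ell=\ell(\ell+d-2)\|f_\ell\|^2$. The Parseval identities for derivatives of Gegenbauer expansions give

$$\sum_\ell E_\ell=\mathbb E(1-t^2)g'(t)^2,\qquad\sum_\ell(\ell-1)(\ell+d-1)E_\ell=\mathbb E(1-t^2)^2g''(t)^2\le1.$$

Since $\Pr(|t|>1/2)\le2e^{-d/8}$, the first sum is at least $1/(2d)$. By the second identity, degrees $\ell\ge5$ contribute at most $1/(4d)$ to it.

Let $p=\sum_{\ell\le4}f_\ell$, which is a polynomial in $t$. With the spherical gradient, put $M=\mathbb E\,\nabla p\nabla p^T$. Then $\operatorname{tr}M\ge1/(4d)$. Since $\nabla p$ is parallel to $a-t\xi$ and is polynomially bounded,

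$$a^TMa=\mathbb E(1-t^2)\|\nabla p\|^2\ge\tfrac23\operatorname{tr}M.$$

By symmetry, $a$ is an eigenvector of $M$. It is therefore the leading one, with spectral gap at least $1/(12d)$.

Sample averages estimate the $O(d^4)$ harmonic coefficients of $p$ to total $L^2$ error $\varepsilon/d^3$ in polynomial time. This determines $M$ to within $O(\varepsilon/d^2)$, and hence $\pm a$ to within $\varepsilon$.

For part 2, suppose that an algorithm reaches $\varepsilon=d^{-2}$ with $d^c$ samples. Take $d=k^q$ with $q\ge3$ and $2/q<\tau-1$. Let $a'$ be a CLWE secret, and take $\omega,h,\sigma$ from Proposition 1 with $s=2$. Set

$$a=Ua',\qquad g(t)=\frac{\cos(\gamma\sqrt d\,t)}{2\gamma^2d}+\omega(\sqrt d\,t).$$

With probability $1-o(1)$, the derivative bounds hold and $\alpha=(1+o(1))/(8\gamma^2d)\ge d^{-\tau}$. The numbers $\sqrt d\,a^T\xi_j$ are pairwise at least $2h$ apart with probability $1-o(1)$. On that event, the exact values are distributed as the cosine term plus independent $N(0,\sigma^2)$ noise.

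Now take CLWE samples whose noise has standard deviation $\sigma d^{-c-1}$. Convert their inputs to law $\lambda$ and lift them. The labels $\cos(z_j)/(2\gamma^2d)+N(0,\sigma^2)$ reproduce the data up to total variation $o(1)$.

With probability at least $2/3-o(1)$, the output $\hat a$ then lets $\cos(\gamma\sqrt d\,\hat a^T\xi)$ predict $\cos z$ on a fresh sample to within $10^{-3}$. For null samples this has probability less than $1/10$. This contradicts Assumption 1. ∎

| Class | Random points only | Local queries | Unrestricted queries |
|---|---|---|---|
| $m=1$, $\alpha\ge1/d$ | polynomial (Theorem 2) | polynomial [1] | polynomial [1] |
| $m=1$, $\alpha\ge d^{-\tau}$, $\tau>1$ | hard (Theorem 2) | polynomial [1] | polynomial [1] |
| $\mathcal R_d(\delta,s)$ | hard (Theorem 1) | **hard (Theorem 1)** | polynomial [7] |

**Table 1.** Time needed to estimate $a$ (first two rows) or $f$ (last row). Hardness is under Assumption 1. Local queries have the precision of Definition 1 and the radii of Theorem 1.

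## 4. CONCLUSIONS

Assuming CLWE, sampling near random points at polynomial precision cannot learn general sums of smooth ridge functions in polynomial time. Raising the order of the finite differences does not help. An efficient method of this kind needs more than smoothness and pairwise separation of the directions. For example, it could assume a quantitative form of linear independence.

The non-adaptive radius $d^{-\delta}$ is within an arbitrarily small power of $d$ of the diameter of the domain. We do not know whether adaptive queries of radius slightly above $d^{-1/2}$ suffice for all sums with polynomially many terms. Our lower bound also leaves open exact queries at superpolynomially small spacing.
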